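# Finite Second-Order Tests for Needle Variations: Two State Constraints versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order condition of Páles and Zeidan for strong local minima under pure state constraints leaves out the variations supported on the intervals inserted by the Dubovitskii–Milyutin time transformation. For finitely many control values and polyhedral constraints, these variations lead to a bilinear accessory problem. We determine when this problem reduces to a finite test. With at most two linear state constraints, it suffices to test controls whose number of switchings is bounded in terms of the dimension. Optimality and quadratic growth are then semialgebraic and decidable. With three constraints, no semialgebraic condition separates quadratic growth from quadratic descent, and optimality of the zero control is undecidable in a fixed dimension.

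**Key words:** Accessory problem, Number of switchings, Pure state constraints, Strong local minimum, Undecidability

## 1. Introduction

Given $C\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{\kappa\times m}$, we study the problem

$$(\mathcal Q)\qquad \text{Minimize } J(u)=\int_0^1x(t)^TCu(t)\,dt\ \text{ subject to}$$

$$\dot x(t)=u(t)\ \text{ a.e.},\qquad x(0)=0,\tag{1.1}$$

$$Dx(t)\ge0\ \text{ for } t\in[0,1],\tag{1.2}$$

$$u(t)\in U:=\{u\in\mathbb R^m\mid u\ge0,\ u_1+\dots+u_m\le1\}\ \text{ a.e.}\tag{1.3}$$

Let $\gamma(C,D)$ be the infimum of $J(u)/\|u\|_1^2$ over the nonzero admissible controls. By homogeneity, $\widehat u=0$ gives a strong local minimum exactly when $\gamma\ge0$. We speak of *quadratic growth* if $\gamma>0$ and of *quadratic descent* if $\gamma<0$.

Páles and Zeidan [12] derived second-order necessary conditions for strong local minima under pure state constraints. They use the time transformation of [6], which inserts intervals where the clock stops and other control values become available. These intervals yield the minimum principle, but the critical directions in [12, (3.16)] leave the clock stopped on them. A natural way to improve their theorem is to admit directions that restart it. As explained in Section 2, this leads to $(\mathcal Q)$. Other second-order conditions for strong minima were found in [7] and [10], and no-gap conditions under structural hypotheses in [4].

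Our purpose is to find out how far this improvement can be put into finite form. For $\kappa\le2$ it always can. For $\kappa=3$ it cannot, and the obstruction applies to every semialgebraic or algorithmic characterization of optimality, however it is derived. The reason for the threshold is that a trajectory which leaves one of two walls and returns to it visits the walls in palindromic order, so it can be mixed with its own time reversal. With three walls it can wind around, and the winding numbers encode arithmetic.

Without state constraints, switching bounds for related nilpotent systems were obtained in [2] and [14] from the second-order condition of [1]. Our case $\kappa=0$ is the familiar merging of repeated velocities, used for instance in [9]. On the negative side, the closest result is the undecidability of stability for the Skorokhod problem [8], where the number of constraints grows with the simulated machine. From that subject we borrow the use of complementarity to force a path along the faces of an orthant; spirals of this kind in dimension three appear in [3]. Lemma 3.4 is a variant of results of Denef [5] and Pheidas [13]. We know of no earlier version of Theorem 3.1 for $\kappa=1,2$, or of Theorem 3.2.

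Section 2 fixes the notation and describes the connection with [12]. Section 3 contains the theorems and their proofs.

## 2. Notations and Terminology

Vector inequalities are componentwise and $|\cdot|$ is the $\ell^1$ norm. Let $y:\mathbb R^m\to\mathbb R^\kappa$ be an affine map whose linear part $D$ has rows $D_i$. A point or a curve is *feasible* if $y\ge0$ on it. The $i$th *wall* is the set $\{y_i=0\}$. A feasible point on a wall is a *contact*, and a point with $y=0$ is a *corner*. A *path* is a Lipschitz curve $x:[0,1]\to\mathbb R^m$ with $\dot x\ge0$.

For a skew-symmetric bilinear form $\omega$, the *area* of a Lipschitz curve is

$$\mathcal A(x):=\int_0^1\omega\big(x(t)-x(0),\dot x(t)\big)\,dt.$$

A polygon with successive sides $p_1,\dots,p_N\in\mathbb R^m$ has area $\mathcal A(p_1,\dots,p_N)=\sum_{j<k}\omega(p_j,p_k)$. In $(\mathcal Q)$,

$$J(u)=\tfrac12x(1)^TCx(1)+\mathcal A(x),\qquad \omega(p,q):=\tfrac12(p^TCq-q^TCp).\tag{2.1}$$

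Every feasible path from $0$ becomes admissible for $(\mathcal Q)$ after scaling. We use the following facts without further comment.

- Replacing an arc by another with the same ends changes the total area by the difference of their areas.
- A segment has area zero. Replacing a feasible arc of length $l$ by its chord preserves feasibility and changes the area by $O(l^2)$.
- Paths of bounded length from a given point, parametrized with constant speed, form a compact set in the uniform norm, and $\mathcal A$ is continuous on it. Hence feasible points $a\le b$ are joined by a feasible path of least area. We call it *minimal*. Its arcs are minimal, so their areas are nonpositive.

Two classical results will be needed.

THEOREM 2.1 ([15]). *A subset of $\mathbb R^n$ defined by a first-order formula in polynomial inequalities is semialgebraic. The truth of a sentence of this kind with rational coefficients is decidable.*

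THEOREM 2.2 (Davis–Putnam–Robinson–Matiyasevich, see [11]). *For every recursively enumerable set $A$ of positive integers there is a finite system of equations of the forms $v_i=1$, $v_i+v_j=v_k$, $v_iv_j=v_k$ that has a solution in positive integers with $v_1=N$ if and only if $N\in A$.*

We now explain the origin of $(\mathcal Q)$; the proofs do not depend on this paragraph. The auxiliary problem of [12] has dynamics $\dot z=vF(z,\widehat w(\tau))$, where $z$ consists of time and state, $F=(1,f)$ and $v\ge0$. On an inserted interval $I$, the reference speed is zero and $z$ is a constant $\widehat z$. Suppose that the state constraint set is polyhedral and that its multiplier does not charge $I$. Let $\delta v\ge0$ vanish on $I$ except where $\widehat w$ takes one of the values $u^1,\dots,u^m$, and let $x_i$ be the running integral of $\delta v$ over $I\cap\{\widehat w=u^i\}$. Then

$$\delta z=\delta z_0+\sum_ix_iF(\widehat z,u^i).$$

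Up to a linear function of the final value of $x$, the contribution of $I$ to the second variation [12, (3.23)] is $\int x^TC\dot x$. Here $C_{ij}=2\mathcal H_z(\widehat z,u^j)F(\widehat z,u^i)$, and $\mathcal H$ is the Hamiltonian. The linearized state constraint keeps $x$ in $\kappa$ half-spaces, one for each active inequality.

The conclusion of [12, Theorem 3.1] itself holds at $\widehat u=0$ in every problem $(\mathcal Q)$. Indeed, in Mayer form the dynamics vanish identically for $u=0$, so every critical pair has $\delta x=0$. Take cost multiplier $1$, zero measure and zero costate for $x$. The Hamiltonian along the reference state then vanishes for all $u$, and both sides of the second-order inequality are zero.

## 3. Main Results

THEOREM 3.1. *For every $m$ there is an explicit integer $L(m)$ with the following property. If $\kappa\le2$, then for every affine $y$, every $\omega$ and all feasible $a\le b$, some minimal path from $a$ to $b$ is a polygon with at most $L(m)$ sides.*

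*Proof.* A *letter* is a vector of norm one on an extreme ray of one of the cones

$$\{u\ge0\mid \pm D_iu\ge0,\ i\le\kappa\}.$$

A letter is determined by which of the forms $u_j$ and $D_iu$ vanish on it, so there are at most $\Lambda:=2^{m+2}$ letters. Deleting a constraint creates no new letters. Every $u\ge0$ with $Du=0$ is a nonnegative combination of letters annihilated by $D$.

A *word* is a polygon with sides $p_j=t_j\ell_j$, $j=1,\dots,N$, where $t_j>0$ and the $\ell_j$ are letters. Its nodes are $x_0,\dots,x_N$, with $p_j=x_j-x_{j-1}$. Its *pattern* is the list of its letters and of the constraints active at its inner nodes. There are at most $(4\Lambda)^N$ patterns with $N$ sides. Put

$$L_0:=\Lambda(4\Lambda^2+2)+1,\qquad L_1:=L_0\big((4\Lambda)^{L_0}+1\big),\qquad L(m):=2L_1+L_1^2(4\Lambda)^{L_1}.$$

We shall find a minimal path that is a word with at most $L(m)$ sides.

A bounded sequence of words with at most $N$ sides has a subsequence converging to such a word. By approximating $\omega$, we may therefore assume that

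$$\omega(p,q)\ne0\quad\text{for all distinct letters }p,q.\tag{3.1}$$

Let $\mathcal W$ be a family of feasible words with common ends. Suppose it is stable under every change of the lengths $t_j$ that preserves the ends, feasibility and all active constraints, with sides of length zero being deleted. A word is *reduced* in $\mathcal W$ if it has the least area, subject to this the fewest sides, and subject to this the largest total number of active constraints at its nodes. A *variation* of a word is a nonzero $\theta\in\mathbb R^N$ such that

$$\sum_{j\le N}\theta_j\ell_j=0,\qquad D_i\sum_{j\le r}\theta_j\ell_j=0\ \text{ whenever }y_i(x_r)=0.$$

LEMMA 3.1. *Every variation of a reduced word satisfies $\mathcal A(\theta_1\ell_1,\dots,\theta_N\ell_N)>0$.*

*Proof.* The entries of $\theta$ take both signs. Hence the numbers $\varepsilon$ for which the lengths $t_j+\varepsilon\theta_j$ are nonnegative and give a feasible polygon form a compact interval with $0$ in its interior. The area is quadratic in $\varepsilon$, with leading coefficient $\mathcal A(\theta_1\ell_1,\dots,\theta_N\ell_N)$, and is least at $0$. If this coefficient were nonpositive, the area would be constant. At an end of the interval a side disappears or a new constraint becomes active, so the word would not be reduced. □

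The next lemma is the key step.

LEMMA 3.2. *Let $\kappa=2$ and let a word be a minimal path. Let $x_j,x_k$, $j<k$, be inner nodes on the same wall, with no corner among $x_j,\dots,x_k$. Suppose that $w$ is a nonnegative combination of $p_j,p_{j+1}$ and also of $p_k,p_{k+1}$, and that $y(x_j)=hDw$ and $y(x_k)=h'Dw$ for some real $h,h'$. Then the polygon*

$$\Gamma:=(hw,\ p_{j+1},\dots,p_k,\ -h'w)$$

*has nonpositive area.*

*Proof.* The arc $\xi$ from $x_j$ to $x_k$ contains no corner, so each of its contacts lies on exactly one wall. Divide the contacts, in order, into maximal runs on the same wall. A *visit* is the arc from the first to the last contact of a run; it may be a single point. The visits alternate between the walls, and the first and last are on the same wall. Thus they can be numbered $V_1,\dots,V_{2s-1}$, and $V_r$ and $V_{2s-r}$ belong to the same wall.

We parametrize $\xi$ piecewise affinely on $[0,1]$, with rests, by moving the points $\xi(t)$ and $\xi(1-t)$ toward each other.

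1. The first point traverses $V_1$ while the second rests.
2. The second traverses $V_{2s-1}$ backwards while the first rests.
3. Both cross simultaneously to the next visits.

We repeat these steps until both points reach $V_s$. The first then traverses $V_s$ while the second rests, and they meet at $t=1/2$. Except in the interiors of the steps during which $\xi(t)$ rests, we have

$$y_i(\xi(t))=0\ \Longrightarrow\ y_i(\xi(1-t))=0\qquad(i=1,2).\tag{3.2}$$

For small $\varepsilon>0$ put $\xi_\varepsilon:=\xi+\varepsilon\delta$, where

$$\delta(t):=x_j+x_k-(h+h')w-\xi(t)-\xi(1-t).$$

Then

$$\dot\xi_\varepsilon(t)=(1-\varepsilon)\dot\xi(t)+\varepsilon\dot\xi(1-t)\ge0,\qquad y(\xi_\varepsilon(t))=(1-\varepsilon)y(\xi(t))-\varepsilon y(\xi(1-t)).$$

On each step during which $\xi$ rests, $\xi_\varepsilon$ has length $O(\varepsilon)$; replace it there by its chord. Checking (3.2) at the finitely many remaining breakpoints shows that the resulting path is feasible for small $\varepsilon$.

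Join this path to $x_j$ and $x_k$ by the segments $\mp\varepsilon(h+h')w$, and substitute the result for $\xi$ in the word. One of these segments may point backwards, say the one at $x_j$. Fix a large $K$ and choose $t$ with $\xi(t)=x_j+K\varepsilon p_{j+1}$. The arc from $x_j-K\varepsilon p_j$ to $\xi_\varepsilon(t)$ has length $O(\varepsilon)$, and its increment is at least

$$K\varepsilon p_j+(1-\varepsilon)K\varepsilon p_{j+1}-\varepsilon|h+h'|w\ge0.$$

Replace this arc by its chord too. A backward segment at $x_k$ is treated in the same way. We obtain a feasible path with the original ends.

The chords alter the area by $O(\varepsilon^2)$. Integrating by parts, and including the two joining segments, we find that the total change of area is

$$2\varepsilon\int_0^1\omega(\delta,\dot\xi)\,dt+O(\varepsilon^2).$$

To evaluate the integral, move the origin to $x_j$. The substitution $t\mapsto1-t$ and an integration by parts show that $\int\omega(\xi(1-t),\dot\xi(t))\,dt$ equals its own negative, so it vanishes. Therefore

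$$\int_0^1\omega(\delta,\dot\xi)\,dt=-(h+h')\omega(w,x_k)-\mathcal A(\xi)=-\mathcal A(\Gamma).$$

Minimality gives $\mathcal A(\Gamma)\le0$. □

PROPOSITION 3.1. *Let $\kappa\in\{1,2\}$ and assume (3.1). If some minimal path between two points is a word, then there is such a word with fewer than $L_1$ sides.*

*Proof.* Take a word that is reduced among all feasible words with these ends. It is a minimal path.

Among any $\Lambda$ consecutive inner nodes there is a contact. Otherwise two of the $\Lambda+1$ adjacent sides would have the same letter, and transferring length between them would contradict Lemma 3.1.

Suppose there are at least $L_1$ sides. Then two disjoint blocks of $L_0$ consecutive sides have the same pattern. The first block has at least $4\Lambda^2+2$ contacts among its inner nodes. Either two of them are corners, or $2\Lambda^2+1$ consecutive ones are not. Thus it has inner nodes $x_j,x_k$, $j<k$, of one of the following kinds.

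(a) Both are corners.

(b) Both lie on the same wall $i$ and have the same incoming letter $p$ and the same outgoing letter $q$, and none of $x_j,\dots,x_k$ is a corner.

In case (b) we have $\kappa=2$ and $D_ip\le0\le D_iq$. If $D_i$ annihilates $p$ or $q$, let $w$ be such a letter. Otherwise choose $w=\alpha p+\beta q$ with $\alpha,\beta>0$ and $D_iw=0$. If $Dw\ne0$, there are nonzero $h,h'$ with $y(x_j)=hDw$ and $y(x_k)=h'Dw$. Put $r=k-j$ and define

$$\Gamma=(g_0,\dots,g_{r+1}):=\begin{cases}(0,p_{j+1},\dots,p_k,0)&\text{in case (a)},\\ (w,0,\dots,0)&\text{in case (b), if }Dw=0,\\ (hw,p_{j+1},\dots,p_k,-h'w)&\text{in case (b), if }Dw\ne0.\end{cases}$$

We have $\mathcal A(\Gamma)\le0$: by minimality in the first case, trivially in the second, and by Lemma 3.2 in the third. Also, $D(g_0+\dots+g_s)$ is a multiple of $y(x_{j+s})$ for $s\le r$, and it is zero for $s=r+1$.

Add $\varepsilon\Gamma$ to the first block. That is, insert the side $\varepsilon g_0$ at $x_j$, add $\varepsilon g_s$ to $p_{j+s}$ for $1\le s\le r$, and insert $\varepsilon g_{r+1}$ at $x_k$. Add $-\varepsilon\Gamma$ at the corresponding places in the second block. The ends are unchanged. Since the patterns agree, active constraints stay active, and the new polygon is feasible for small $|\varepsilon|$. Its area exceeds the old one by

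$$c\varepsilon+2\mathcal A(\Gamma)\varepsilon^2$$

for some constant $c$.

In case (a), or if $w\in\{p,q\}$, the inserted sides merge with their neighbours. We then have a variation that contradicts Lemma 3.1.

It remains to treat $w=\alpha p+\beta q$ with $\alpha,\beta>0$. Choose a small $\varepsilon\ne0$ with $c\varepsilon\le0$. At least one inserted side has the form $-\sigma w$ with $\sigma>0$. Remove each such side by the replacement

$$(tp,\,-\sigma w,\,t'q)\ \longmapsto\ \big((t-\sigma\alpha)p,\ (t'-\sigma\beta)q\big).$$

The new node lies on the old side $tp$, so it is feasible. The area changes by $\sigma^2\alpha\beta\,\omega(p,q)$. This is negative, because minimality gives $\omega(p,q)\le0$ and (3.1) excludes equality. We have constructed a feasible path of smaller area, a contradiction. □

We finish the proof of the theorem by induction on $\kappa$. For $\kappa=0$, approximate a minimal path by a word with the same ends, and take a reduced word among those with no more sides. By Lemma 3.1 it repeats no letter. Passing to the limit gives a minimal word with at most $m$ sides.

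Let $\kappa\in\{1,2\}$ and let $x$ be a minimal path, parametrized with constant speed. A closed arc without corners can be cut into finitely many arcs such that, for each, some constraint holds strictly on the whole box spanned by its ends. Each of these arcs is minimal for the problem without that constraint. By induction it can be replaced by a word of equal area. By Proposition 3.1, the whole arc can then be replaced by a word of equal area with at most $L_1$ sides. By taking limits, the same holds for an arc that has corners only at its ends.

It remains to treat the part of $x$ between its first and last corners. Call a feasible word a *loop* if both its ends are corners and it has at most $L_1$ sides. Partition the time interval with mesh $\eta$, and mark the first and last corner in each cell that contains one. An arc between consecutive marks either has no inner corner or has length $O(\eta)$. Replace arcs of the first kind by loops of equal area, and the others by loops made of letters annihilated by $D$. The total area changes by $O(\eta)$.

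Suppose this produces $n$ loops. Take a reduced word in the family of concatenations of at most $n$ loops with the same ends. Each of its loops has nonpositive area. Otherwise it could be replaced by a loop of letters annihilated by $D$, taken in whichever of two opposite orders gives nonpositive area.

No two of these loops have the same pattern. If they did, adding the lengths of the first to itself and subtracting them from the second would be a variation. Its area would be twice that of the first loop, contrary to Lemma 3.1. So there are at most $L_1(4\Lambda)^{L_1}$ loops. Adding the initial and final arcs and letting $\eta\to0$, we obtain a minimal word with at most $L(m)$ sides. □

COROLLARY 3.1. *If $\kappa\le2$, then $\gamma(C,D)$ is the minimum of*

$$\sum_{j<k}p_j^TCp_k+\frac12\sum_jp_j^TCp_j$$

*over $p_1,\dots,p_{L(m)}\ge0$ with $\sum_j|p_j|=1$ and $D(p_1+\dots+p_j)\ge0$ for all $j$, where $\min\emptyset=+\infty$. In particular, strong local optimality and quadratic growth of $\widehat u=0$ in $(\mathcal Q)$ are semialgebraic conditions on $(C,D)$, and they are decidable for rational data.*

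This follows from (2.1) and Theorems 3.1 and 2.1. We now show that two constraints cannot be replaced by three.

THEOREM 3.2. *Consider $(\mathcal Q)$ with $\kappa=3$.*

(i) *There is $D\in\mathbb Q^{3\times5}$ such that no semialgebraic set of matrices contains every $C$ with $\gamma(C,D)>0$ and no $C$ with $\gamma(C,D)<0$.*

(ii) *For every recursively enumerable set $A$ of positive integers there are $m$ and rational matrices $D,C_0,C_1,C_2$ such that, for all positive integers $N$,*

$$\gamma(C_0+NC_1+N^2C_2,\,D)<0\iff N\in A.$$

*Hence strong local optimality of $\widehat u=0$ is undecidable for some fixed $m$ and $D$.*

*In both parts, $Du>0$ for some $u\in U$.*

*Proof.* For $\rho\in\{1,\frac12\}$ define in $\mathbb R^3$

$$b_1:=e_2-e_1,\qquad b_2:=e_3-e_2,\qquad b_3:=\rho e_1-e_3.$$

Indices in $\mathbb R^3$ are read modulo 3.

LEMMA 3.3. *Let $y:[t',t'']\to\mathbb R^3_+$ be Lipschitz, with $\dot y=\sum_iu_ib_i+r$ and $u_i\ge0$. Let $s\ge0$, $s'\ge1$ and $0<\eta\le1/10$. Suppose that*

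$$\int\sum_iy_{i-1}u_i\le\eta^2,\quad\int|r|\le\eta,\quad|y(t')-se_1|\le\eta,\quad|y(t'')-s'e_1|\le\eta.$$

*Put $\tau=\int u_1$. Then there is an integer $n\ge0$ such that, with absolute constants,*

$$\tau=ns+O((n+1)\eta)\ \text{ if }\rho=1,\qquad s'=2^{-n}s+O(\eta)\ \text{ if }\rho=\tfrac12.\tag{3.3}$$

*Proof.* Only $r$ can increase $|y|$, so $|y|\ge1-2\eta\ge8\eta$ throughout. We divide the interval into stages. A stage of type $i$ starts with $y_{i-1}\le\eta$ and $y_{i+1}\le3\eta$, and hence with $y_i\ge4\eta$. It is completed at the first time when $y_i=\eta$. A stage of type 1 starts at $t'$.

During a stage of type $i$ we have $y_i\ge\eta$, so $\int u_{i+1}\le\eta$. The coordinate $y_{i-1}$ gains only from $u_{i+1}$ and $r$. Thus $y_{i-1}\le3\eta$ and $\int u_{i-1}\le3\eta$ on this stage. On its completion a stage of type $i+1$ starts.

Since $y$ is Lipschitz, there are finitely many stages. The last, incomplete one has $y_i(t'')>\eta$, so it is of type 1. The number of complete stages is therefore $3n$ for some $n$. On the last stage, the balance of $y_2$ gives $\int u_1\le3\eta$. On a complete stage of type $i$ starting with $|y|=\sigma$, the balance of $y_i$ gives $\int u_i=\sigma+O(\eta)$.

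If $\rho=1$, then $|y|=s+O(\eta)$ throughout, and summing over the stages gives the first formula. If $\rho=\frac12$, each cycle of three stages changes $|y|$ from $\sigma$ to $\sigma/2+O(\eta)$. Summing the geometric series of errors gives the second. □

A *rotor* with ratio $\rho$ is a set of five coordinates of $x$ whose columns in $D$ are

$$e_1;\qquad b_1,\ b_2,\ b_3;\qquad -e_1.$$

Write $s,\tau,s'$ for the final values of its first, second and fifth coordinates. The combination of these columns with weights $(3,2,1,0,0)$ is $(1,1,1)$, which will give the last assertion of the theorem.

Let $x$ consist of $q$ rotors and of some *free* coordinates, whose columns in $D$ are zero. Put $y=Dx$. The semicolons above divide each rotor into three groups. Number the $3q$ groups consecutively, and let $T_g(t)$ be the sum of the coordinates in group $g$. Define

$$E:=\sum_{\text{rotors}}\Big(\int_0^1\sum_iy_{i-1}u_i\,dt+d^Td\Big)+\sum_{g<h}\int_0^1T_h\dot T_g\,dt.$$

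Here $u_1,u_2,u_3$ are the three middle controls of the rotor, and $d$ is its contribution to $Dx(1)$. Every term is nonnegative on feasible paths from $0$. For a linear form $l$ we have $l(x(1))^2=2\int l(x)l(u)$. So $E$ has the form of the cost in $(\mathcal Q)$, and it keeps this form when multiples of such squares are added.

PROPOSITION 3.2. (a) *Prescribe $s\ge0$ and an integer $n\ge0$ for each rotor, and nonnegative final values for the free coordinates. Then there is a feasible polygonal path from $0$, with sides parallel to the axes, that takes these values and has $E=0$, $s'=\rho^ns$, and $\tau=ns$ whenever $\rho=1$.*

(b) *Let a feasible path from $0$ satisfy $E\le\eta^2$, where $\eta>0$ is sufficiently small in terms of $q$. Then (3.3) holds for each rotor with $s'\ge1$, with constants depending only on $q$.*

*Proof.* For (a), run the rotors in order. Each raises $y$ from $0$ to $se_1$, moves the whole of $y$ from axis to axis through $n$ cycles, and returns it to $0$. Move the free coordinates afterwards.

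For (b), let $t_g$ be the first time at which $\sum_{h\ge g}T_h=\eta$, or $1$ if there is none. These times are nondecreasing in $g$. The last sum in $E$ shows that the groups preceding $g$ increase by at most $\eta$ in total after $t_g$.

Let $g$ be the middle group of a rotor. On $[t_g,t_{g+1}]$ the other groups increase by at most $2\eta$. Outside this interval, group $g$ increases by at most $2\eta$. Since every $d$ is $O(\eta)$, we get $y(t_g)=se_1+O(\eta)$ and $y(t_{g+1})=s'e_1+O(\eta)$. Now apply Lemma 3.3 with a constant multiple of $\eta$. □

To prove (i), take one rotor with $\rho=1$ and no free coordinates. Let $C(\theta,M)$ be the matrix, polynomial in $\theta$ and $M$, that represents

$$J=M\big(E+(\tau-\theta s)^2\big)-s^2.$$

If $\theta$ is a positive integer, Proposition 3.2(a) gives $\gamma<0$ for all $M$.

Let $\theta>0$ not be an integer, and suppose that $E+(\tau-\theta s)^2$ vanishes on a feasible path. Then $d=0$, so $s'=s$. If $s>0$, scale to $s=1$. Proposition 3.2(b) with $\eta\to0$ then makes $\theta$ an integer, a contradiction. Thus $s=\tau=0$, and $d=0$ forces $x(1)=0$. By compactness, $E+(\tau-\theta s)^2$ has a positive minimum on feasible paths of length one. So $\gamma>0$ for large $M$.

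If a semialgebraic set $\Sigma$ separated the two cases, then

$$\{\theta>0\mid C(\theta,M)\in\Sigma\text{ for some }M\}$$

would be semialgebraic. But it is the set of positive nonintegers, which has infinitely many components. This proves (i).

For (ii), write $a\lhd b$ if $b=2^na$ for some integer $n\ge0$.

LEMMA 3.4. *On the positive integers, the relation $c=ab$ can be expressed, using additional unknowns, by a finite system of linear equations with integer coefficients and relations of the forms $v\mid v'$ and $v\lhd v'$.*

*Proof.* Let $R=2^n$ and let $X$ be odd. We claim that $Y=RX$ if and only if $X\lhd Y$ and $X+1\lhd Y+R$. Necessity is clear. Conversely, these relations give $Y=2^iX$ and

$$X(2^i-2^k)=2^k-2^n$$

for some $i,k$. Unless $i=k=n$, the number $k$ lies strictly between $i$ and $n$, and the two sides have different 2-adic valuations. This proves the claim.

Taking $X=2a+1$, we can express $Ra$ for any $a$, and hence also $R^2$ and $R^2a$. Require $1\lhd R$ and $R>a+b+c$. Then $|ab-c|<R^2-b$, and $R^2a-c\equiv ab-c$ modulo $R^2-b$. So $c=ab$ if and only if $R^2-b$ divides $R^2a-c$. □

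By this lemma and Theorem 2.2, there is a system $\mathcal S_N$ of linear equations and relations $\mid$ and $\lhd$, in unknowns $v_1,\dots,v_r$, that is solvable in positive integers exactly when $N\in A$. The number $N$ occurs only in the equation $v_1=N$.

Take free coordinates with final values $v_1,\dots,v_r,z_0,z_1,z_2$, and impose the following homogeneous requirements.

1. The equations and relations of $\mathcal S_N$ hold, with every constant term multiplied by $z_1$.
2. For all $i$, we have $z_1\mid v_i$ and $v_i\ge z_1$.
3. We have $z_1\ge4z_0$ and $z_2\ge4z_1+\sum_iv_i$.
4. We have $z_1\lhd z_2$ and $z_1+z_0\lhd z_2+z_1$.

We encode them by linear equations in $x(1)$. An inequality receives a free slack coordinate. A relation $a\mid b$ receives its own rotor with $\rho=1$ and the equations $s=a$, $\tau=b$. A relation $a\lhd b$ receives its own rotor with $\rho=\frac12$ and the equations $s=b$, $s'=a$. Write all the equations as $l_k(x(1))=0$ and set

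$$J_N:=M\Big(E+\sum_kl_k(x(1))^2\Big)-z_0^2,$$

where $M$ is a large integer independent of $N$. This cost is represented by a rational matrix $C_0+NC_1+N^2C_2$, and $D$ does not depend on $N$.

Suppose $N\in A$, and let $(n_i)$ solve $\mathcal S_N$. Put $z_0=1$, let $z_1\ge4+\sum n_i$ be a power of 2, and put $z_2=z_1^2$ and $v_i=n_iz_1$. Proposition 3.2(a) gives a feasible path with $J_N=-1$. Hence $\gamma<0$.

Conversely, suppose $J_N<0$ on a feasible path. Then $z_0>0$, and we scale to $z_0=1$. With $\eta=M^{-1/2}$, we have $E\le\eta^2$ and $|l_k(x(1))|\le\eta$ for all $k$. The constants below are independent of $N$, and we take $\eta$ small in terms of them. By requirements 2 and 3, both members of every relation are at least $z_1-\eta\ge3$. So every rotor has $s'\ge1$, and Proposition 3.2(b) applies.

Requirement 4 gives integers $n,n'$ with

$$z_1=2^{-n}z_2+O(\eta),\qquad z_1+1=2^{-n'}(z_2+z_1)+O(\eta).$$

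By requirement 3,

$$2^{n'-n}=\frac{1+z_1/z_2}{1+1/z_1}\,(1+O(\eta))\in(\tfrac12,2),$$

so $n=n'$. Subtracting the two equations gives $2^{-n}z_1=1+O(\eta)$. Therefore

$$z_2\le2z_1^2.\tag{3.4}$$

This bound controls the errors accumulated over many cycles. For each relation between $a$ and $b$, formula (3.3) gives

$$b=\nu a\big(1+O(\eta/z_1)\big),\tag{3.5}$$

where $\nu$ is a positive integer, and a power of 2 in the case of $\lhd$. Apply this to $z_1\mid v_i$ and call the resulting integer $n_i$. Requirement 3 and (3.4) give $n_i=O(z_1)$, and hence $v_i/z_1=n_i+O(\eta)$. Thus $(n_i)$ satisfies the linear equations of $\mathcal S_N$ up to $O(\eta)$. For a relation between $v_i$ and $v_j$, formula (3.5) gives

$$\nu n_i=n_j\big(1+O(\eta/z_1)\big)=n_j+O(\eta).$$

All these discrepancies are integers, so they vanish when $M$ is large enough. Then $(n_i)$ solves $\mathcal S_N$, and $N\in A$. Choosing $A$ nonrecursive gives the undecidability statement. □

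COROLLARY 3.2. *Let $A$ in Theorem 3.2(ii) be nonrecursive. For $N\in A$ there are admissible piecewise constant controls of negative cost, but the least number of their switchings is not bounded by any computable function of $N$.*

*Proof.* Such controls were constructed above. A computable bound would allow us to decide membership in $A$ by Theorem 2.1. □

*Remark.* Theorem 3.2 remains true for the finite control set $\{0,e_1,\dots,e_m\}$. The descents use only these values, and the lower bounds were proved for the larger set $U$. For this finite set, $\widehat u=0$ is always a weak local minimum, so the obstruction concerns strong minimality proper.

We have made no attempt to optimize $L(m)$. We also leave open whether quadratic growth, as opposed to optimality, is decidable for $\kappa=3$.
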